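# DYNAMIC PROGRAMMING FROM THE PONTRYAGIN MAXIMUM PRINCIPLE: A POLYNOMIAL COUNTEREXAMPLE AND A VERIFICATION THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We show that a feedback all of whose trajectories satisfy the Pontryagin principle need not be optimal, even if the data are polynomial, the feedback is semialgebraic, and its cost is $C^2$. The example is a free-time, control-affine problem in $R^4$ with a box of controls and a point target. Each of its trajectories is a normal extremal and a strong local minimizer on every arc which stops short of the target. Off a plane of initial points, none is optimal. The costs of the extremals joining two given points can fill an interval. On the other hand, for data $C^1$ in the state and a compact control set, we prove that a family of *locally optimal* trajectories, one from each state, is optimal if its cost is continuous and does not exceed the terminal cost on the target.

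---

To solve a control problem by the Pontryagin Maximum Principle (PMP), one usually computes the extremals, fits them together into a feedback, and concludes that the cost of this feedback solves the Hamilton-Jacobi-Bellman (HJB) equation. The last step is the converse of the implication studied by Barron and Jensen [2]. They freeze an optimal control and observe that the resulting cost, as a function of the initial point, touches the value function. Its gradient is the costate, and the PMP follows with no smoothness of the value function. See also [6, 16]. For a feedback not yet known to be optimal, this touching is no longer automatic.

The known converse theorems therefore assume regularity. Boltyanskii [3] and Brunovský [4] work with piecewise smooth feedbacks whose trajectories cross finitely many cells. Piccoli and Sussmann [11] allow infinitely many switchings, and so cover Fuller's problem [8]. They require a weak continuity of the cost and, off a thin set, a weak differentiability of the trajectories with respect to the initial point. See [13] for the method and its applications. It is natural to ask whether the hypotheses on the dependence of the trajectories can be removed, at least for analytic data and a smooth cost.

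We prove that they cannot. Theorem 8 gives a free-time problem in $R^4$, with polynomial control-affine dynamics and running cost, a box of controls, and a point target. It has a semialgebraic synthesis of normal extremals whose cost is $C^2$ and is strictly larger than the value off a plane. Every arc which stops before the target is a strong local minimizer, so no higher order or conjugate point test on such arcs detects the failure. Behind this is a failure of Sard's theorem: the costs of the extremals from one point fill an interval (Theorem 4). The same happens with a fixed horizon and a free endpoint, as in [2], though there we construct only a family of extremals and not a feedback (Corollary 5). In these examples the running cost changes sign, the extremals chatter, and the minimizer of the Hamiltonian is not unique.

A converse does hold if extremality is replaced by local optimality of the whole trajectory. Suppose the data are $C^1$ in the state, the control set is compact, and one trajectory is chosen from each state. Suppose the cost is continuous and at most the terminal cost on the target. Theorem 10 shows that local optimality, outside a set of initial points of $\sigma$-finite $(n-1)$-dimensional measure, then implies global optimality. The trajectories need not even depend measurably on the initial point. Local optimality can be tested one trajectory at a time, as in [1, 14]. To our knowledge both the counterexample and this theorem are new.

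Our construction uses a self-similar spiral of Fuller's type [8, 15], with a binary choice at each half turn. Filling an interval of critical values by infinitely many binary choices is Kupka's idea [9]; see [10] for polynomial maps on Hilbert space. The task here is to produce the choices within one finite dimensional polynomial control problem, and to make them by a feedback with smooth cost.

**1. Preliminaries.** Consider the system

$$(1.1)\qquad dX/dt=f(X,u),\qquad X(0)=\xi\in R^n,$$

with measurable controls taking values in a compact set $U\subset R^m$. A target $\mathcal T\subset R^n$ and a function $g$ on $\mathcal T$ are given. A *process* from $\xi$ is a triple $\gamma=(\tau,u,X)$ which solves (1.1) on $[0,\tau]$ and has $X(\tau)\in\mathcal T$. We *minimize*

$$(1.2)\qquad P(\gamma)=g(X(\tau))+\int_0^\tau h(X,u)\,dt,$$

and write $V(\xi)$ for the infimum. Our standing hypothesis is

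(A) $f$, $h$, and their first partial derivatives in $X$ are continuous.

A fixed horizon problem is obtained by making time a coordinate and taking $\mathcal T=\{t=T\}$.

Put $\mathcal H(X,p,u)=p\cdot f(X,u)+h(X,u)$. When the target is a point, we call a process an *extremal* if there is an absolutely continuous $p$ such that, almost everywhere,

$$(1.3)\qquad dp/dt=-\mathcal H_X(X,p,u),$$

$$(1.4)\qquad \mathcal H(X,p,u)=\min_{u'\in U}\mathcal H(X,p,u')=0.$$

With a fixed horizon and a free endpoint, the minimum need not be zero, and we require $p(T)=\nabla g(X(T))$. Thus all our extremals are normal.

DEFINITION. A *family* assigns a process $\gamma_\xi$ to each initial point $\xi$. Its *cost* is $v(\xi)=P(\gamma_\xi)$. The family is a *synthesis* if the part of $\gamma_\xi$ after any time $t$ is the process assigned to $X(t)$.

Extend trajectories by constants, and controls by zero, after their final times. Set

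$$(1.5)\qquad d(\gamma,\tilde\gamma)=|\tau-\tilde\tau|+\sup_{t\ge0}|X-\tilde X|+\int_0^\infty|u-\tilde u|\,dt .$$

DEFINITION. A process is *locally optimal* if no process from the same point which is sufficiently close in (1.5) has smaller cost. An arc of a trajectory is a *strong local minimizer* if no trajectory with the same endpoints and with $\sup|X-\tilde X|$ sufficiently small has a smaller integral of $h$.

Here is the formal argument for the converse, with a point target and $g=0$. Suppose the members of a family are extremals and depend smoothly on $\xi$. Differentiate (1.2) in $\xi$. By (1.3) the variation of the trajectory leaves only a boundary term. By (1.4) the variations of the control and of $\tau$ contribute nothing. Hence

$$(1.6)\qquad \nabla v(\xi)=p(0).$$

Then (1.4) becomes

$$(\mathrm{HJB})\qquad \min_{u\in U}\{\nabla v(\xi)\cdot f(\xi,u)+h(\xi,u)\}=0 .$$

If $v$ vanishes at the target, integration along an arbitrary process gives $v=V$. In our example $v$ is $C^2$, but (1.6) fails on an open dense set.

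**2. A polynomial problem and its extremals.** Write $X=(a,b,y,z)$ and $x=(a,b)$. The control is

$$u=(u_+,u_-,u_3,u_4)\in U=[0,1]^2\times[-1,1]^2 .$$

For $j=\pm1$ put $f_j(x)=(2b,j)$ and $R_j(x)=b^2-ja$. The dynamics are

$$(2.1)\qquad dx/dt=u_+f_+(x)+u_-f_-(x),\qquad dy/dt=u_3,\qquad dz/dt=u_4 .$$

The running cost is $h=u_+h_++u_-h_-$, where

$$(2.2)\qquad h_j(x,y)=(y^2-R_j)^2+R_j^2-\beta b^4+\varepsilon jby(3R_j-y^2),\qquad \beta=5-10\varepsilon .$$

The target is the origin and $g=0$. Throughout §§2 and 3, $\varepsilon>0$ is sufficiently small. The positive constants $c$, $C$, and those implied by $O(\cdot)$, do not depend on $\varepsilon$.

The problem is unchanged by $(x,j)\mapsto(-x,-j)$. The dilation $(a,b,y,z)\mapsto(\mu^2a,\mu b,\mu y,\mu z)$ multiplies times by $\mu$ and costs by $\mu^5$. Define polar coordinates by

$$a=-\rho^2\cos\theta,\qquad b=\rho\sin\theta .$$

The function $\rho$ is semialgebraic, it is smooth for $x\ne0$, and $\rho^2\le b^2+|a|\le2\rho^2$. Since $b\,da-2a\,db=\rho^3(1+\cos^2\theta)\,d\theta$, we have

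$$(2.3)\qquad f_j\cdot\nabla R_j=0,\qquad f_j\cdot\nabla\theta=\frac{2R_j}{\rho^3(1+\cos^2\theta)} .$$

We first describe one half turn, in $\Pi=\{\rho>0,\ 0\le\theta\le\pi\}$. Where they are defined, let $r=R_+^{1/2}$ and $q=R_-^{1/2}$. For real $K,\kappa$ and $\eta=\pm1$, put

$$(2.4)\qquad
\begin{aligned}
A_{K,\eta}&=Kr^5-r^4b+\beta b^5/5-\varepsilon\eta r^3b^2,\\
B_\kappa&=\kappa q^5+q^4b-\beta b^5/5-\varepsilon q^3b^2 .
\end{aligned}$$

By (2.3),

$$(2.5)\qquad f_+\cdot\nabla A_{K,\eta}=-h_+(x,\eta r),\qquad f_-\cdot\nabla B_\kappa=-h_-(x,q).$$

Also $B_\kappa(x)-A_{\kappa,\eta}(-x)=\varepsilon(\eta-1)q^3b^2$. Hence

$$(2.6)\qquad B_\kappa(x)\ \text{ and }\ A_{\kappa,\eta}(-x)\ \text{ agree to first order on }\ \theta=\pi .$$

On $\Pi\cap\{|a|<b^2\}$ let $\lambda=q/r$. This is an increasing function of $\theta$, equal to $1$ at $\theta=\pi/2$. With $s=((1+\lambda^2)/2)^{1/2}$ we have $b=rs$, and substitution gives

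$$(2.7)\qquad
\begin{aligned}
B_\kappa-A_{K,\eta}&=r^5\,[F_\eta(\kappa,\lambda)-K],\\
F_\eta(\kappa,\lambda)&=\kappa\lambda^5+\tfrac12 s(1-\lambda^2)^2+\varepsilon s^2(4s^3+\eta-\lambda^3).
\end{aligned}$$

Let $J=[\sqrt\varepsilon/2,\,2\sqrt\varepsilon]$.

LEMMA 1. *There is a closed interval $I\subset[3/4,5/4]$, centered at $1$ and independent of $\varepsilon$, on which $F_\eta(\kappa,\cdot)$ is strictly convex for all $\kappa\in J$. Its minimum $\Phi_\eta(\kappa)$ on $I$ is attained at an interior point $\Lambda_\eta(\kappa)$. These functions are smooth and semialgebraic, and*

$$(2.8)\qquad \Lambda_\eta=1-\tfrac54\kappa+O(\varepsilon),\qquad \Lambda_+<\Lambda_-\le1-\sqrt\varepsilon/2,$$

$$(2.9)\qquad \Phi_\eta=\kappa+(3+\eta)\varepsilon-\tfrac{25}{8}\kappa^2+O(\varepsilon^{3/2}),\qquad \Phi_\eta'=\Lambda_\eta^5 .$$

*The function $\Phi_\eta(\kappa)-\kappa$ is $O(\varepsilon)$, is strictly decreasing, and has a zero $K_\eta\in J$. As $\varepsilon\to0$,*

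$$K_-/\sqrt\varepsilon\to0.8,\qquad K_+/\sqrt\varepsilon\to0.8\sqrt2>1.13 .$$

PROOF. For $\kappa=\varepsilon=0$ we have $F_\eta=2(\lambda-1)^2+O(|\lambda-1|^3)$. The implicit function theorem and Taylor's formula give $I$, $\Lambda_\eta$, and the two expansions. The formula for $\Phi_\eta'$ follows from $\partial_\lambda F_\eta=0$ at $\Lambda_\eta$. Since $\partial_\lambda(F_+-F_-)=2\varepsilon\lambda>0$, convexity gives $\Lambda_+<\Lambda_-$. The assertions about $K_\eta$ follow from (2.8) and (2.9). $\square$

Let $\theta_\eta(\kappa)$ be the angle at which $\lambda=\Lambda_\eta(\kappa)$, so that $\theta_+(\kappa)<\theta_-(\kappa)<\pi/2$. It divides $\Pi$ into a *first sector* $\theta\le\theta_\eta(\kappa)$ and a *second sector* $\theta\ge\theta_\eta(\kappa)$. Define

$$W^\eta_\kappa=\begin{cases}A_{\Phi_\eta(\kappa),\eta}&\text{in the first sector},\\ B_\kappa&\text{in the second sector}.\end{cases}$$

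By (2.7) the two expressions agree to first order on the dividing curve. Their $\kappa$-derivatives, $\Lambda_\eta^5r^5$ and $q^5$, agree there too. Thus $W^\eta_\kappa(x)$ is $C^1$ in $(x,\kappa)$ and homogeneous of degree $5$ under the dilations. By (2.7)–(2.9),

$$(2.10)\qquad |W_\kappa^\eta|\le C\rho^5,\qquad \partial_\kappa W^\eta_\kappa\ge c\rho^5,\qquad |W^+_\kappa-W^-_\kappa|\le C\varepsilon\rho^5 .$$

Moreover,

$$(2.11)\qquad W^+_\kappa=W^-_\kappa=B_\kappa\qquad\text{if }\ \theta\ge\theta_-(\kappa).$$

LEMMA 2. *Let $\kappa\in J$ and $x\in\Pi$. If $\eta=-1$, or if $y\ge-\rho/4$, then*

$$(2.12)\qquad h_j(x,y)+f_j(x)\cdot\nabla W^\eta_\kappa(x)\ge0,\qquad j=\pm1 .$$

PROOF. Write $A$, $B$ for the two expressions in $W^\eta_\kappa$. Let $\Sigma$ be the part of $\Pi$ where $\lambda\in I$. In the first sector and in $\Sigma$ we have $r\ge3\rho/4\ge3b/4$. In the second sector and in $\Sigma$ the same is true of $q$.

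Put $D(y)=(y^2-r^2)^2+\varepsilon by(3r^2-y^2)$. By (2.5),

$$(2.13)\qquad h_++f_+\cdot\nabla A=D(y)-D(\eta r).$$

Now $D'(y)=(y^2-r^2)(4y-3\varepsilon b)$. So $D$ has exactly two local minima, at $\pm r$, with values $\pm2\varepsilon br^3$. The global minimum is at $-r$. Since

$$D(-r/2)=\tfrac9{16}r^4-\tfrac{11}8\varepsilon br^3>D(r),$$

the minimum over $y\ge-r/2$ is at $r$. Under our hypothesis, (2.13) is therefore nonnegative in the first sector and in $\Sigma$. If $\tilde D$ denotes $D$ with $q$ in place of $r$, then likewise

$$(2.14)\qquad h_-+f_-\cdot\nabla B=\tilde D(-y)-\tilde D(-q)\ge0$$

for all $y$, in the second sector and in $\Sigma$.

It remains to treat $j=-1$ in the first sector and $j=+1$ in the second. Suppose first that $x\in\Sigma$, and put $E(\lambda)=F_\eta(\kappa,\lambda)-\Phi_\eta(\kappa)\ge0$. Then

$$B-A=r^5E(\lambda)=q^5\lambda^{-5}E(\lambda).$$

By (2.3), $\lambda$ increases along both fields, $r$ is constant along $f_+$, and $q$ is constant along $f_-$. In the first sector $\lambda^{-5}E(\lambda)$ is nonincreasing, so $f_-\cdot\nabla A\ge f_-\cdot\nabla B$. In the second sector $E$ is nondecreasing, so $f_+\cdot\nabla B\ge f_+\cdot\nabla A$. Together with (2.13) and (2.14), this proves (2.12) in $\Sigma$.

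Now let $x\notin\Sigma$. By homogeneity take $\rho=1$. Then $a\le-c$ in the first sector and $a\ge c$ in the second. The quartic term in $y$ in (2.2) dominates for large $|y|$, so

$$h_j\ge R_j^2-5b^4-C\varepsilon\qquad\text{for all }y .$$

In the first sector, $A$ is within $O(\sqrt\varepsilon)$ of $-R_+^2b+b^5$ in $C^1$. Using $f_-\cdot\nabla R_+=-4b$ and $R_-=2b^2-R_+$, we obtain

$$
\begin{aligned}
h_-+f_-\cdot\nabla A&\ge R_-^2+R_+^2+8R_+b^2-10b^4-C\sqrt\varepsilon\\
&=2|a|(|a|+4b^2)-C\sqrt\varepsilon>0 .
\end{aligned}$$

In the second sector, $B$ is within $O(\sqrt\varepsilon)$ of $R_-^2b-b^5$ in $C^1$, and $f_+\cdot\nabla R_-=4b$. The same computation applies with $R_+$ and $R_-$ exchanged. $\square$

We now construct trajectories, ignoring $z$ for the moment. Let $(x,y)$ be given with $x\neq 0$ and $0\le\theta<\pi$. A *plan* at this point is a pair $(\eta,\kappa)$ with $\kappa\in[K_-,K_+]$, where $\eta=+1$ is allowed only if $y\ge0$. It prescribes the following motion, which we call a *stage*.

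(a) If $\theta<\theta_\eta(\kappa)$, hold $x$ fixed and move $y$ at unit speed to $\eta r$. Then hold $y$ fixed and follow $f_+$ until $\theta=\theta_\eta(\kappa)$.

(b) Hold $x$ fixed and move $y$ at unit speed to $q$. Then hold $y$ fixed and follow $f_-$ until $\theta=\pi$.

By (2.3) and (2.5), the cost of any part of a stage equals the decrease of $W^\eta_\kappa$ along it. In the opposite half plane, plans, stages, and $W^\eta_\kappa$ are defined by the symmetry $x\mapsto-x$. A stage ends with $y>0$, so either sign may be used in the next one. A *chain* is an infinite succession of stages whose plans satisfy

$$(2.15)\qquad \Phi_{\eta_{i+1}}(\kappa_{i+1})=\kappa_i,\qquad i\ge1 .$$

PROPOSITION 3. *A chain from $(x,y)$ reaches $(x,y)=0$ in time at most $|y|+C\rho/\sqrt\varepsilon$, with cost $W^{\eta_1}_{\kappa_1}(x)$. It satisfies (1.3)–(1.4) with*

$$p=(\nabla W^{\eta_i}_{\kappa_i}(x(t)),0,0)\quad\text{during stage }i,$$

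*and $p$ tends to $0$ at the final time. Every arc which ends before that time is a strong local minimizer.*

*Apart from the time bound, these assertions remain true if the motion is slowed by a variable factor bounded away from zero and $z$ moves in any admissible way.*

PROOF. For $i\ge2$, stage $i$ starts with $b=0$, $|a|=r_i^2$, and $y=r_i$, for some $r_i>0$. It lasts at most $6r_i$, and $\rho,|y|\le Cr_i$ during it. By (2.8),

$$r_{i+1}=\Lambda_{\eta_i}(\kappa_i)\,r_i\le(1-\sqrt\varepsilon/2)\,r_i .$$

The first stage lasts at most $|y|+C\rho$, and $r_2\le C\rho$. This gives the time bound.

Lift $\theta$ to a real variable, so that stage $i$ lies in $(i-1)\pi\le\theta\le i\pi$. On this covering of the punctured plane, define $W$ to be $W^{\eta_i}_{\kappa_i}$ in the $i$th half plane. For $-\pi<\theta\le0$ use $\eta_0=-1$ and $\kappa_0=\Phi_{\eta_1}(\kappa_1)\in J$. By (2.6) and (2.15), $W$ is $C^1$. Both $W$ and $\nabla W$ tend to zero along the chain. The formula for the cost follows, and $p$ is continuous with limit $0$.

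For any $u\in U$,

$$\mathcal H(X,p,u)=\sum_{j=\pm1}u_j\,(h_j+f_j\cdot\nabla W).$$

During a stage with $\eta_i=+1$ we have $y\ge0$. So this expression is always nonnegative, by Lemma 2. It vanishes for the control in use, by (2.5). This is (1.4).

While $x$ is fixed, both sides of (1.3) vanish. Suppose we are following $f_+$. The right side of (2.13) vanishes on the surface $y=\eta r(x)$, together with its $y$-derivative. Hence its whole gradient vanishes there:

$$\nabla_xh_++(Df_+)^{\mathsf T}\nabla A+(D^2A)f_+=0,\qquad \partial_yh_+=0 .$$

Multiplying by $u_+$ gives (1.3). For $f_-$ use (2.14) in the same way. The right side of (1.3) is bounded, so $p$ is Lipschitz up to the final time.

Finally, by Lemma 2 and (2.11), the inequalities $h_j+f_j\cdot\nabla W\ge0$ can fail only in the closed set

$$\bigcup_{i:\ \eta_i=+1}\{(i-1)\pi\le\theta\le(i-\tfrac12)\pi,\ \ y\le-\rho/4\}.$$

The lifted chain does not meet this set. Fix an arc which ends before the final time. Any trajectory with the same endpoints which is uniformly close enough has a lift with the same endpoints, and this lift also avoids the set. Its cost is then at least the decrease of $W$, which is the cost of the arc. $\square$

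The constant plan $(-1,K_-)$ satisfies (2.15). Let $V_0$ be the even function which equals $W^-_{K_-}$ on $\Pi$, with $V_0(0)=0$. By (2.6) and homogeneity, $V_0\in C^1(R^2)$. Lemma 2, and the identity $h_j(0,y)=y^4$, give

$$(2.16)\qquad h_j(x,y)+f_j(x)\cdot\nabla V_0(x)\ge0\qquad\text{for all }x,y,j .$$

Thus every process costs at least $V_0(x)$, and the constant chain attains this bound. Here we complete a chain to a process by moving $z$ to $0$ at the end. This costs nothing and satisfies (1.3)–(1.4) with $p=0$. If $x=0$, we simply move $y$ and $z$ to $0$.

There are many other chains. The increasing maps $\Phi_-$ and $\Phi_+$ carry $[K_-,K_+]$ onto $[K_-,\Phi_-(K_+)]$ and $[\Phi_+(K_-),K_+]$. They move points by $O(\varepsilon)$, whereas $K_+-K_-\ge c\sqrt\varepsilon$. So the two images cover $[K_-,K_+]$. Starting from $\eta_1=-1$ and any $\kappa_1\in[K_-,K_+]$, we can therefore solve (2.15) successively. With (2.10), this yields the following.

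THEOREM 4. *For sufficiently small $\varepsilon>0$, the value function of (2.1)–(2.2) is the $C^1$ function $V=V_0(x)$, and optimal processes exist from every point. If $x\neq0$, every number in the interval*

$$[\,V,\ V+c\sqrt\varepsilon\,\rho^5\,]$$

*is the cost of an extremal from $(x,y,z)$ to the origin.* $\square$

COROLLARY 5. *Consider (2.1)–(2.2) with a fixed horizon $T$ and a free endpoint. For a suitable polynomial terminal cost, there is a nonempty open set of initial data from each of which the costs of the extremals fill an interval. There is also a nonoptimal family of extremals, one for each initial time and state, whose cost is locally Lipschitz.*

PROOF. Put $Q=a^2+b^4$, which is comparable to $\rho^4$. Choose $g=C(Q+Q^2)$ with $g\ge V_0$, and let $V^T(t,X)$ be the value function. By (2.16), $V^T\ge V_0$. Let $O$ be the open set where $x\ne0$ and the time bound of Proposition 3 is less than $T-t$.

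From a point of $O$, follow a chain and then rest until time $T$. This is an extremal, since $p(T)=0=\nabla g(0)$. Hence $V^T=V_0$ on $O$, and the interval of Theorem 4 consists of extremal costs.

The problem is control-affine, $U$ is compact and convex, and trajectories from bounded sets stay bounded on bounded time intervals. So optimal processes exist from all initial data and are extremals [5], and $V^T$ is locally Lipschitz. Choose a nonzero $\phi\in C_c^\infty(O)$ with $0\le\phi\le c\sqrt\varepsilon\rho^5$. Use an extremal of cost $V^T+\phi$ on $O$, and an optimal process elsewhere. $\square$

REMARK. The variable $z$ has not been needed, so Theorem 4 and Corollary 5 hold in $R^3$. The controls lie on the boundary of $U$, and these results do not address the Sard conjecture of sub-Riemannian geometry.

**3. The nonoptimal synthesis.** We must now choose the chains by a rule which depends only on the present state. We first adjoin a number $\ell$, the cost still to be incurred, and later store it in $z$. Plans with $\eta=+1$ are unavailable when $y<0$, so the permitted range of $\ell$ has to depend on $y$. It must also be invariant under the motion and have a smooth boundary.

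For $x\in\Pi$ and $W^-_{0.7\sqrt\varepsilon}(x)\le\ell\le W^-_{1.5\sqrt\varepsilon}(x)$, define $\kappa^\eta(x,\ell)\in J$ as the solution $\kappa$ of

$$W^\eta_\kappa(x)=\ell .$$

By (2.10) both solutions exist, are unique and $C^1$, and satisfy

$$(3.1)\qquad |\kappa^+-\kappa^-|\le C\varepsilon .$$

LEMMA 6. *There are functions $L<M<N$ on $R^2\setminus\{0\}$, each equal to $\rho^5$ times a trigonometric polynomial in $\theta$ of period $\pi$, with the following properties. The functions*

$$k_L=\kappa^-(x,L(x)),\qquad k_M=\kappa^-(x,M(x)),\qquad k_N=\kappa^+(x,N(x))$$

*depend only on $\theta\in[0,\pi]$, and*

$$
\begin{aligned}
k_L&=0.9\sqrt\varepsilon+O(\varepsilon),&\quad k_L'&<0\ \text{ on }[0,\pi],\\
k_M&=1.05\sqrt\varepsilon+O(\varepsilon),&\quad k_M'&>0\ \text{ on }[0,\pi/2],\\
k_N&=1.1\sqrt\varepsilon+O(\varepsilon),&\quad k_N'&>0\ \text{ on }[0,\pi].
\end{aligned}$$

PROOF. Let $k:[0,\pi]\to J$ be $C^1$. By (2.6), the even extension of $x\mapsto W^\eta_{k(\theta)}(x)$ is $C^1$ off the origin provided

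$$(3.2)\qquad k(\pi)=\Phi_\eta(k(0)),\qquad k'(\pi)=\Phi'_\eta(k(0))\,k'(0).$$

For $L$, take $\eta=-1$ and $k(0)=0.9\sqrt\varepsilon>K_-$. Then $\Phi_-(k(0))-k(0)$ is negative and $O(\varepsilon)$, and $\Phi_-'>0$. So (3.2) can be met with $k'<0$.

For $N$, take $\eta=+1$ and $k(0)=1.1\sqrt\varepsilon<K_+$. The corresponding difference is positive and $O(\varepsilon)$, so we can take $k'>0$.

For $M$, take $\eta=-1$ and $k(0)=1.05\sqrt\varepsilon$. Let $k'=\varepsilon$ on $[0,\pi/2]$, and continue $k$ so that it satisfies (3.2) and stays within $O(\varepsilon)$ of $k(0)$.

In each case we obtain $\rho^5$ times a $C^1$ function of period $\pi$. Approximate this function in $C^1$ by a trigonometric polynomial of the same period. Since $\kappa^\eta$ is $C^1$, a close enough approximation preserves the stated properties. The order $L<M<N$ follows from (3.1). $\square$

Fix a nondecreasing, piecewise polynomial $C^2$ function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Set

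$$S(x,y)=M(x)+\chi(y/\rho)\,(N(x)-M(x)),$$

$$\Omega=\{(x,y,\ell):\ x\ne0,\ \ L(x)<\ell<S(x,y)\}.$$

At a point of $\Omega$ with $0\le\theta<\pi$, choose

$$(3.3)\qquad \eta=\begin{cases}+1&\text{if }y\ge0\text{ and }\kappa^+(x,\ell)\ge\sqrt\varepsilon,\\-1&\text{otherwise},\end{cases}\qquad\quad \kappa=\kappa^\eta(x,\ell).$$

By Lemmas 1 and 6, $K_-<\kappa<K_+$, so this is a plan. Follow its stage, and put $\ell(t)=W^\eta_\kappa(x(t))$. In the opposite half plane use the symmetry.

LEMMA 7. *The stage selected by (3.3), including its endpoint, lies in $\Omega$. At every point before the endpoint, (3.3) selects the remainder of the same stage.*

PROOF. Let $\theta_0$ be the initial angle. Recall that $\theta$ does not decrease during a stage.

Suppose $\eta=+1$. Then $y\ge0$ and $\kappa^+=\kappa\ge\sqrt\varepsilon$ throughout, so the rule keeps the same plan. By (3.1), $\kappa^->k_L$, which means $\ell>L$. Also $\kappa<k_N(\theta_0)\le k_N(\theta)$, so $\ell<N$. We have $S=N$ whenever $y\ge\rho/2$. This can fail only during the initial movement of $y$, which is then upward. During that movement $\ell$ is constant and $S$ does not decrease. Hence $\ell<S$ throughout.

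Suppose $\eta=-1$. Then $\kappa>k_L(\theta_0)\ge k_L(\theta)$, so $\ell>L$. We claim that

$$(3.4)\qquad \kappa<k_M(\theta_0).$$

If $y<0$ initially, this is the inequality $\ell<S=M$. Otherwise $\kappa^+\le\sqrt\varepsilon$ initially, and (3.4) follows from (3.1).

Since $k_M$ increases on $[0,\pi/2]$ and $\theta_-(\kappa)<\pi/2$, we have $\ell<M\le S$ until the motion along $f_-$ begins. During that motion $y=q\ge\rho/2$, so $S=N$. By (3.1) and (3.4), $\kappa^+<k_N$ there, so again $\ell<S$.

It remains to check the second assertion when $\eta=-1$. While $\theta<\theta_-(\kappa)$, either $y<0$, or $y$ is making its initial descent from a nonnegative value. In the latter case $(x,\ell)$ has not changed, so $\kappa^+<\sqrt\varepsilon$. In both cases the rule returns $(-1,\kappa)$. Once $\theta\ge\theta_-(\kappa)$, (2.11) gives $\kappa^+=\kappa^-=\kappa$. Either sign then prescribes the same motion (b). $\square$

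We may therefore apply the rule again at the end of the stage, and continue indefinitely. On $b=0$, equality of the old and new values of $\ell$ is exactly (2.15). So we obtain a chain, and its cost is the initial value of $\ell$.

To store $\ell$ in the state, let $\psi(\zeta)=\frac12+\frac12\zeta(1+\zeta^2)^{-1/2}$ and define

$$(3.5)\qquad v(x,y,z)=L(x)+\big(S(x,y)-L(x)\big)\,\psi(z/\rho)\quad\text{if }x\ne0,\qquad v(0,y,z)=0 .$$

For $x\ne0$ we have $v_z>0$. The map $(x,y,z)\mapsto(x,y,v)$ is a semialgebraic $C^2$ diffeomorphism of $\{x\ne0\}$ onto $\Omega$. It commutes with the dilations when $\ell$ is given degree $5$.

Given $X$ with $x\ne0$, put $\ell=v(X)$ and follow the chain just constructed. Determine $z(t)$ by

$$(3.6)\qquad v(x(t),y(t),z(t))=\ell(t).$$

Since $d\ell/dt=-h$,

$$(3.7)\qquad dz/dt=-\big(h+v_x\cdot dx/dt+v_y\,dy/dt\big)/v_z .$$

We claim that $dz/dt$ and $z/\rho$ are bounded along each such chain. The bounds may depend on $\varepsilon$ and on the initial point.

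The first stage is a compact subset of $\Omega$, so consider $i\ge2$. From (2.15), (3.1), (3.3), and the sign of $\Phi_\eta(\kappa)-\kappa$,

$$
\begin{aligned}
\kappa_{i-1}<\kappa_i&<\sqrt\varepsilon+C\varepsilon&&\text{if }\eta_i=-1,\\
\sqrt\varepsilon\le\kappa_i&<\kappa_{i-1}&&\text{if }\eta_i=+1 .
\end{aligned}$$

Hence all $\kappa_i$ lie in the compact interval

$$J_0=[\min(\kappa_1,\sqrt\varepsilon),\ \max(\kappa_1,\sqrt\varepsilon+C\varepsilon)].$$

After a dilation and possibly a reflection, stage $i$ starts at $(a,b,y,\ell)=(-1,0,1,K)$ with $K=\kappa_{i-1}$. This point lies in $\Omega$ for every $K\in J_0$, because it does for both endpoints of $J_0$.

Consider the stages from these points with $\eta=+1$ and $\kappa^+\ge\sqrt\varepsilon$, and those with $\eta=-1$ and $\kappa^+\le\sqrt\varepsilon$. They form two compact families. All of them lie in $\Omega$, since the proof of (3.4) allowed $\kappa^+=\sqrt\varepsilon$. Their union is thus a compact subset of $\Omega$, on which $z/\rho$ and the right side of (3.7) are bounded. Both quantities are invariant under the dilations and the reflection. This proves the claim.

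In particular $z\to0$, so the trajectory ends at the origin of $R^4$. Divide all four controls by $\max(1,|dz/dt|)$, with $dz/dt$ given by (3.7). The resulting control belongs to $U$. The arrival time remains finite, and the path and cost are unchanged.

On the plane $x=0$, move first $y$ and then $z$ to $0$ at unit speed. These trajectories have zero cost and are extremals with $p=0$. By (2.16), all their arcs are minimizers.

By Lemma 7 and (3.6), the resulting family is a synthesis. Its control is determined from the present state by (3.3), (a), (b), and (3.7). So is its costate, by Proposition 3 and (2.11). These prescriptions involve finitely many semialgebraic functions and inequalities.

Finally, $v$ is $C^2$ across $x=0$. Indeed, $\chi'$ has compact support, and $(1+|\zeta|)^k\psi^{(k)}(\zeta)$ is bounded for $k\le2$. Differentiating (3.5) in $a$ therefore lowers the power of $\rho$ by two, and differentiating in any other variable lowers it by one. As $\rho\to0$, uniformly in $y$ and $z$,

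$$v=O(\rho^5),\qquad \nabla v=O(\rho^3),\qquad D^2v=O(\rho).$$

Also $v>L\ge V+c\sqrt\varepsilon\rho^5$ for $x\neq 0$, by (2.10) and Lemmas 1 and 6. Combining these facts with Proposition 3 gives our main result.

THEOREM 8. *For every sufficiently small $\varepsilon>0$, the free-time problem (2.1)–(2.2), with the origin as target, has a synthesis on all of $R^4$ with the following properties.*

(i) *It is generated by a semialgebraic feedback with values in $U$.*

(ii) *Each trajectory is a normal extremal, and the costate is a semialgebraic function of the state.*

(iii) *Each arc which ends before the arrival time is a strong local minimizer.*

(iv) *Its cost $v$ is semialgebraic and of class $C^2(R^4)$, and $v(0)=0$.*

(v) *$v\ge V+c\sqrt\varepsilon\,\rho^5$. Thus no trajectory starting off the plane $a=b=0$ is optimal.* $\square$

REMARK. Off that plane, $v_z>0$ while the last component of $p$ is zero. So (1.6) fails at each such point. Theorem 8 does not conflict with [3, 4]: the feedback has finitely many smooth pieces, but the trajectories pass from one to another infinitely often.

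**4. A converse for locally optimal families.** We return to the general problem of §1. Let $G\subset R^n$ be open, and let a family $\gamma_\xi$ be given for $\xi\in G\cup\mathcal T$. We assume

(B) the cost $v$ is continuous on $G\cup\mathcal T$, and $v\le g$ on $\mathcal T$;

(C) $\gamma_\xi$ is locally optimal for every $\xi\in G\setminus Z$, where $Z$ has $\sigma$-finite $(n-1)$-dimensional Hausdorff measure.

The family need not be a synthesis. The next lemma takes the place of (1.6). Its last step is a classical monotonicity argument for functions of a real variable; see [12].

LEMMA 9. *Let $X:[0,t_1]\to G$ solve (1.1) with control $u$. Suppose $X(t)\in Z$ for at most countably many $t$. Then*

$$\varphi(t)=v(X(t))+\int_0^th(X,u)\,dt'$$

*is nondecreasing.*

PROOF. The processes form a separable metric space under (1.5). Let $\{O_i\}$ be a countable base, and put $E_i=\{t:\gamma_{X(t)}\in O_i\}$. A subset of the line has only countably many points which are isolated from the right. Discard these points for every $E_i$, and discard the times at which $X(t)\in Z$. For each remaining $t$ there are $t_k>t$ with

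$$t_k\to t,\qquad d(\gamma_{X(t_k)},\gamma_{X(t)})\to0 .$$

Let $\gamma^k$ be the process from $X(t)$ which follows $X$ up to $X(t_k)$ and then follows $\gamma_{X(t_k)}$. Trajectories are uniformly continuous, and translation is continuous in $L^1$. Hence $d(\gamma^k,\gamma_{X(t)})\to0$. Local optimality gives $P(\gamma_{X(t)})\le P(\gamma^k)$ for large $k$. That is,

$$(4.1)\qquad \varphi(t)\le\varphi(t_k).$$

Suppose $\varphi(t')>\varphi(t'')$ for some $t'<t''$. For each level strictly between these values, take the last $t\in[t',t'']$ at which the continuous function $\varphi$ attains that level. Then $\varphi<\varphi(t)$ on $(t,t'']$. There are uncountably many such $t$, which contradicts (4.1). $\square$

We next remove the restriction on $X$. Fix a constant control, let $Y(t,\xi)$ be its local flow, and fix $t_1>0$. The set $[0,t_1]\times Z$ has $\sigma$-finite $n$-dimensional measure. The map $(t,\zeta)\mapsto Y(-t,\zeta)$ is locally Lipschitz where it is defined.

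We use the following consequence of Eilenberg's inequality [7, 2.10.25]: a Lipschitz map into $R^n$, defined on a set of finite $n$-dimensional measure, has finite fibers over almost all points. It shows that, for almost every $\xi$, there are at most countably many $t\in[0,t_1]$ with $Y(t,\xi)\in Z$. Any arc of the flow in $G$ is thus a uniform limit of arcs to which Lemma 9 applies. By continuity of $v$,

$$(4.2)\qquad v(X(0))\le v(X(t_1))+\int_0^{t_1}h(X,u)\,dt$$

for every trajectory in $G$ with constant control.

Adding these inequalities gives (4.2) for piecewise constant controls. Any measurable control is an $L^1$ limit of piecewise constant controls with values in $U$. By (A), the trajectories converge uniformly and the integrals converge. Since $G$ is open, (4.2) holds for every trajectory in $G$. Now let $t_1$ increase to the final time of a process and use (B). The result is as follows.

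THEOREM 10. *Let $U$ be compact, and let (A), (B), and (C) hold. Then $v(\xi)\le P(\gamma)$ for every process $\gamma$ from $\xi\in G$ which remains in $G$ before its final time.*

*In particular, $v=V$ and every member of the family is optimal in each of the following cases: $G=R^n$; or the horizon is fixed, the endpoint is free, and $G=\{t<T\}$.* $\square$

REMARK. In these two cases, if $V$ is continuous, every optimal family satisfies (B) and (C). The conditions are then necessary and sufficient. The synthesis of Theorem 8 satisfies (A) and (B), and its trajectories are strong local minimizers on every interval $[0,\tau-\delta]$ with $\delta>0$. So local optimality in (C) cannot be replaced by local optimality on all proper initial arcs, even for normal extremals of a polynomial problem.
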